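\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\cqfd}{\hfill $\square$\vspace{3mm}}
\newcommand{\R}{\mathbb R}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Sb}{\mathbf S}
\newcommand{\eb}{\mathbf e}
\newcommand{\thetab}{{\pmb\theta}}
\newcommand{\varthetab}{{\pmb\vartheta}}
\newcommand{\Deltab}{{\pmb\Delta}}
\newcommand{\Pib}{{\pmb\Pi}}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{{\rm E}}

\begin{document}

\begin{center}
{\large\bf WHICH \emph{M}-ESTIMATORS OF A SPHERICAL LOCATION\\[1mm]
ARE DOMINATED BY \emph{R}-ESTIMATORS?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We consider unimodal rotationally symmetric densities on the unit sphere of $\R^k$ that are positive and have finite Fisher information. We ask when an $M$-estimator of location is dominated in asymptotic efficiency, over all such densities, by an $R$-estimator whose scores depend regularly on finitely many fitted parameters. Let $k\ge3$, and let the derivative $\psi$ of the loss vanish at $0$, be smooth and positive on $(0,\pi)$, and have a derivative of power type at both poles. We prove that domination is possible if and only if $\psi'$ is positive on $(0,\pi)$ and vanishes to order at most $k-1$ at each pole. For all $k\ge2$ and $p>1$, the geodesic $L^p$ mean is dominated if and only if $p\le k+1$. For spherically symmetric densities in $\R^d$ no parameter has to be fitted, and the Chernoff--Savage inequality extends from $p=2$ to the sharp range $1<p\le d+2$. The spherical mean is never dominated in this sense, which settles a question of Ley, Swan, Thiam and Verdebout. For $k\ge3$ it is dominated, however, by an estimator that ranks only the observations in a polar cap.
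\end{quotation}

\section{Introduction}

Directions are recorded in palaeomagnetism, astronomy and biology, and the first task in their analysis is to estimate the point $\thetab$ of the unit sphere $\mathcal S^{k-1}\subset\R^k$ around which they cluster (see \citet{Wat83} or \citet{MJ00}). When the distribution is rotationally symmetric about $\thetab$, two families of estimators compete.

An $M$-estimator minimizes $\varthetab\mapsto\sum_i\rho(r_i(\varthetab))$, where $r_i(\varthetab)$ is the geodesic distance from the $i$th observation to $\varthetab$; see \citet{Cha04}. Each observation then pulls the estimate with strength $\psi(r_i)$, where $\psi=\rho'$. The spherical mean has $\psi(r)=\sin r$ and is the maximum likelihood estimator under the Fisher--von Mises--Langevin (FVML) distribution. The geodesic $L^p$ mean has $\psi(r)=r^{p-1}$. The $R$-estimators of \citet{LSTV13} replace $\psi(r_i)$ by a score that depends on the rank of $r_i$.

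On the real line, \citet{CS58} discovered that such a replacement can only help: normal scores are at least as efficient as least squares under every density. A short proof is due to \citet{GW68}. Versions exist for elliptical location \citep{HP02}, for shape \citep{Pai06} and for ranks based on optimal transport \citep{DBS21}. In all of these the competitor is a Gaussian procedure. \citet{Mik63} showed, in the two-sample problem and under regularity conditions, that the property is peculiar to normal scores. \citet{Sch74} obtained a comparison for general scores, but with $L$-estimators in place of $M$-estimators.

On the sphere, the comparisons that we know of in the literature are numerical \citep{LSTV13,LSV17,HLV24}. A new difficulty is that concentration is not a scale parameter. The spherical mean is efficient at every FVML distribution, whereas a fixed FVML score is tuned to one concentration, so the scores must be fitted to the data. This led \citet[Section 5]{LSTV13} to two questions. Is the $R$-estimator with FVML scores and estimated concentration efficient at every FVML distribution? Does it beat the spherical mean at all other distributions?

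The purpose of this paper is to answer the general question behind these: \emph{which $M$-estimators can be uniformly improved by ranks, if finitely many parameters may be fitted in a regular way?} Some restriction of this kind is needed for the question to have content, since nonparametric estimation of the whole score function is the classical route to full efficiency \citep{Haj62}.

We work with positive unimodal densities of finite Fisher information. Let $k\ge3$, let $\psi(0)=0$, and let $\psi$ be smooth and positive on $(0,\pi)$, with $\psi'$ behaving like a multiple of $r^a$ at $0$ and of $(\pi-r)^b$ at $\pi$. Theorem~\ref{main} states that uniform improvement is possible if and only if
$$\psi'>0\ \text{ on }(0,\pi),\qquad a\le k-1,\qquad b\le k-1 .$$
The Chernoff--Savage phenomenon is thus not tied to least squares. Nor does it follow from convexity of $\rho$, since there is a critical exponent: for $L^p$ means it is $p=k+1$ (Theorem~\ref{Lp}). The same exponent, the dimension plus two, governs symmetric densities in Euclidean space, where nothing has to be fitted (Theorem~\ref{flat}). That result seems to be new even on the real line. The two questions above have the answers yes and no, respectively.

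The proof has two steps. The first is a nonlinear inequality for the increasing map between two distributions of the distance. We obtain it by combining the argument of \citet{GW68} with the method of calibrations from the calculus of variations, and the main work is to construct calibrations up to and including the critical exponent. The second step is a second-order expansion around a density at which the $M$-estimator is efficient. It shows that domination requires a Hardy inequality to hold outside finitely many directions, and the optimal constant in that inequality yields the exponent $k-1$.

The paper is organized as follows. Section~\ref{sec:model} sets up the model. Section~\ref{sec:R} introduces $R$-estimators with fitted scores and gives their limit distribution. Section~\ref{sec:ARE} contains the efficiency theorems, and Section~\ref{sec:mean} applies them to the spherical mean. The proofs are in the Appendix.

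\section{Spherical model and efficacies}\label{sec:model}

Let $k\ge2$ and put
$$d:=k-1,\qquad w(r):=\sin^{d-1}r,\qquad m(r):=w'(r)/w(r)=(d-1)\cot r .$$
For $\varthetab\in\mathcal S^{k-1}$, write $\Xb_i=\cos r_i(\varthetab)\,\varthetab+\sin r_i(\varthetab)\,\Sb_i(\varthetab)$, where $r_i(\varthetab)\in[0,\pi]$ and the sign $\Sb_i(\varthetab)$ is a unit vector orthogonal to $\varthetab$. Let $R_i(\varthetab)$ be the rank of $r_i(\varthetab)$ among the $n$ distances.

\vspace{3mm}
{\sc Assumption A.} The observations $\Xb_1,\dots,\Xb_n$ are i.i.d.\ with density proportional to $g(\arccos{\bf x}^\top\thetab)$. The function $g:[0,\pi]\to(0,\infty)$ is absolutely continuous and strictly decreasing, $\int_0^\pi gw=1$, and $\ell_g:=-g'/g$ satisfies $I(g):=\int_0^\pi\ell_g^2\,gw<\infty$.
\vspace{3mm}

This is the model of \citet{LSTV13}, written in terms of angles instead of cosines. We denote by $\G$ the class of such $g$, by ${\rm P}_{\thetab,g}$ the law of the sample, and by $G(r):=\int_0^rgw$ the distribution function of $r_i(\thetab)$. Put $K_g:=\ell_g\circ G^{-1}$ and $\Pib:={\bf I}_k-\thetab\thetab^\top$. With the inner product of $L^2(0,1)$, the \emph{efficacy} of a score function $K\ne0$ is
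\begin{equation}\label{eff}
e(K,g):=\frac{\langle K,K_g\rangle^2}{\|K\|^2}=I(g)-{\rm dist}^2(K_g,\R K).
\end{equation}

We use the following known facts. Under ${\rm P}_{\thetab,g}$, the signs $\Sb_i(\thetab)$ are uniform on the unit sphere of $\thetab^\perp$ and independent of the distances \citep{Wat83}. The model is differentiable in quadratic mean with score $\ell_g(r_i(\thetab))\Sb_i(\thetab)$. Finally, for $K\in C[0,1]$, the statistic
$$\Deltab_K(\varthetab):=n^{-1/2}\sum_{i=1}^nK\Big(\frac{R_i(\varthetab)}{n+1}\Big)\Sb_i(\varthetab)$$
satisfies, under ${\rm P}_{\thetab,g}$ and for deterministic $\thetab_n=\thetab+O(n^{-1/2})$ on the sphere,
\begin{equation}\label{lin}
\begin{gathered}
\Deltab_K(\thetab)\stackrel{\mathcal L}{\to}\mathcal N({\bf0},d^{-1}\|K\|^2\Pib),\\
\Deltab_K(\thetab_n)=\Deltab_K(\thetab)-d^{-1}\langle K,K_g\rangle\,\Pib\,n^{1/2}(\thetab_n-\thetab)+o_{\rm P}(1).
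\end{gathered}
\end{equation}
See Propositions 2.1, 2.2 and 3.1 of \citet{LSTV13} and their proofs.

We describe an $M$-estimator by its function $\psi$, and put $\rho(r):=\int_0^r\psi$.

\vspace{3mm}
{\sc Assumption B.} The function $\psi$ is continuous and non-constant on $[0,\pi]$, and it is positive and $C^\infty$ on $(0,\pi)$.
\vspace{3mm}

A constant $\psi$ gives the spherical median, which uses the signs only and is already an $R$-estimator. Under Assumptions A and B, the $M$-estimator $\hat\thetab_M$ satisfies
\begin{equation}\label{Mest}
n^{1/2}(\hat\thetab_M-\thetab)\stackrel{\mathcal L}{\to}\mathcal N\Big({\bf0},\frac{d}{e_M(\psi,g)}\Pib\Big),\qquad e_M(\psi,g):=e(\psi\circ G^{-1},g)>0 .
\end{equation}
This is the usual formula \citep{Cha04}. Since our losses need not be smooth at the poles, we check it in the Appendix. Assumption B suffices for our impossibility result. The full characterization also needs regular behaviour at the poles.

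\vspace{3mm}
{\sc Assumption C.} We have $\psi(0)=0$ and $\psi'(r)=r^a(\pi-r)^b\omega(r)$, where $a,b>-1$, $\omega\in C^\infty[0,\pi]$ and $\omega(0)\omega(\pi)\ne0$.
\vspace{3mm}

This covers $\psi(r)=r^{p-1}$ for $p>1$, as well as every non-constant $\psi$ that is real-analytic on $[0,\pi]$ and vanishes at $0$.

\section{Rank-based estimation: fitted scores}\label{sec:R}

\subsection{One-step estimators and their asymptotic properties}

A \emph{fitted-score procedure} consists of
\begin{itemize}
\item nonzero score functions $K_\alpha\in C[0,1]$, indexed by an open set $\mathcal A\subset\R^N$ with $N$ finite, such that $\alpha\mapsto K_\alpha$ is differentiable as a map into $L^2(0,1)$;
\item a fitting rule $g\mapsto\alpha(g)$ from $\G$ to $\mathcal A$ that is locally Lipschitz for the supremum norm.
\end{itemize}
Here $\alpha(g)$ is the limit under $g$ of the estimated parameter. Any smooth function of finitely many bounded moments qualifies. We say that the procedure \emph{dominates} the $M$-estimator if
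$${\rm ARE}(g):=\frac{e(K_{\alpha(g)},g)}{e_M(\psi,g)}\ge1\qquad\text{for all }g\in\G .$$

To justify this terminology, we show that fitting the scores has no asymptotic cost. Let $A_1(\varthetab),\dots,A_n(\varthetab)$ be scores computed from the order statistic of $r_1(\varthetab),\dots,r_n(\varthetab)$ alone.

\vspace{3mm}
{\sc Assumption D.} There is $K\in C[0,1]$, possibly depending on $g$, such that $\langle K,K_g\rangle\ne0$ and $n^{-1}\sum_{j}\{A_j(\thetab)-K(j/(n+1))\}^2=o_{\rm P}(1)$ under ${\rm P}_{\thetab,g}$.
\vspace{3mm}

Put $\hat\Deltab(\varthetab):=n^{-1/2}\sum_iA_{R_i(\varthetab)}(\varthetab)\Sb_i(\varthetab)$. Let $\tilde\thetab$ be a root-$n$ consistent estimator with a bounded number of possible values in any ball of radius $O(n^{-1/2})$, such as the spherical mean rounded to a grid. Choose a unit vector $\eb\perp\tilde\thetab$ as a function of $\tilde\thetab$. Writing $[{\bf x}]:={\bf x}/|{\bf x}|$, define
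\begin{equation}\label{onestep}
\hat J:=d\,\eb^\top\big\{\hat\Deltab(\tilde\thetab)-\hat\Deltab([\tilde\thetab+n^{-1/2}\eb])\big\},\qquad
\hat\thetab_R:=\big[\tilde\thetab+n^{-1/2}d\,\hat J^{-1}\hat\Deltab(\tilde\thetab)\big],
\end{equation}
with $\hat\thetab_R:=\tilde\thetab$ if $\hat J=0$. This is the one-step construction of \citet{LSTV13}, with a finite difference as estimator of the cross-information.

\begin{Prop}\label{asy}
Under Assumptions A and D, $n^{1/2}(\hat\thetab_R-\thetab)$ is asymptotically normal with mean zero and covariance matrix $d\,\Pib/e(K,g)$.
\end{Prop}

\subsection{Zonal scores}

Suppose that $\psi'>0$ on $(0,\pi)$. Fix $0=z_0<\dots<z_N=\pi$ and call $Z_j:=[z_{j-1},z_j]$ the $j$th \emph{zone}. Let $\alpha=(\kappa,u_1,\dots,u_{N-1})$, with $\kappa>0$ and $0=u_0<u_1<\dots<u_N=1$. Let $F_\alpha$ be the distribution function that satisfies $F_\alpha(z_j)=u_j$ and has density proportional to $e^{-\kappa\rho}w$ on each zone. The \emph{zonal procedure} uses the scores $K_\alpha:=\psi\circ F_\alpha^{-1}$ and determines $\alpha(g)$ by
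\begin{equation}\label{fit}
u_j=G(z_j),\qquad \|K_\alpha\|^2=\int\psi^2\,dG .
\end{equation}
From data, we solve (\ref{fit}) with the empirical distribution of the distances in place of $G$ and set $A_j:=K_{\hat\alpha}(j/(n+1))$. If there is no solution, $\hat\alpha$ is given a fixed value. With a single zone, only the concentration $\kappa$ is fitted.

\begin{Lem}\label{reg}
Let Assumptions A, B and C hold, with $\psi'>0$ on $(0,\pi)$. Then (\ref{fit}) has a unique solution, the zonal procedure is a fitted-score procedure, and its empirical scores satisfy Assumption D with $K=K_{\alpha(g)}$.
\end{Lem}

\section{Asymptotic relative efficiencies}\label{sec:ARE}

\subsection{The characterization}

For $\kappa>0$, let $f_\kappa\in\G$ be proportional to $e^{-\kappa\rho}$. The $M$-estimator is efficient at these densities and at no others. Our main result is the following.

\begin{Thm}\label{main}
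Let $k\ge3$ and let $\psi$ satisfy Assumptions B and C. The $M$-estimator is dominated by some fitted-score procedure if and only if
\begin{equation}\label{crit}
\psi'>0\ \text{ on }(0,\pi),\qquad a\le k-1,\qquad b\le k-1 .
\end{equation}
If (\ref{crit}) holds, there are zones, depending only on $\psi$ and $k$, for which the zonal procedure has ${\rm ARE}(g)=1$ when $g$ is one of the $f_\kappa$, and ${\rm ARE}(g)>1$ for every other $g\in\G$.
\end{Thm}

The necessity of (\ref{crit}) is a special case of a local statement, which needs neither Assumption C nor $k\ge3$.

\begin{Prop}\label{nec}
Let $k\ge2$ and let $\psi$ satisfy Assumption B. Suppose that $\psi'(r)\le0$ for some $r\in(0,\pi)$, or that $\psi'(r)=O(|r-z|^{\nu})$ as $r\to z$, for some $z\in\{0,\pi\}$ and some $\nu>k-1$. Then, for every fitted-score procedure and every $\kappa>0$, there are $g\in\G$ arbitrarily close to $f_\kappa$ in supremum norm with ${\rm ARE}(g)<1$.
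\end{Prop}

Among the functions allowed by Assumption B, this covers all redescending ones, and all smooth Huber-type functions that are constant beyond a threshold. It also covers every loss that is differentiable on the whole sphere, because such a loss has $\psi(0)=\psi(\pi)=0$. A dominated loss must have a corner at the antipode.

We have not tried to minimize the number of zones in Theorem~\ref{main}. The next result gives a simple condition under which one is enough.

\begin{Prop}\label{one}
Let $k\ge3$ and let $\psi$ satisfy Assumptions B and C. If
\begin{equation}\label{simple}
\psi'(r)>0\quad\text{and}\quad|\psi''(r)|\sin r\le2\sqrt{k-2}\;\psi'(r)
\end{equation}
on $(0,\pi)$, then the last assertion of Theorem~\ref{main} holds with a single zone.
\end{Prop}

For $k=3$ the constant $2$ in (\ref{simple}) is optimal. Indeed, $\psi'=\sin^a$ satisfies the inequality with constant $a$, and for $a>2$ it is not dominated by any fitted-score procedure.

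\subsection{$L^p$ means}

\begin{Thm}\label{Lp}
Let $k\ge2$, $p>1$ and $\psi(r)=r^{p-1}$. The geodesic $L^p$ mean is dominated by a fitted-score procedure if and only if $p\le k+1$. In that case a zonal procedure has ${\rm ARE}(g)>1$ for all $g\in\G$ other than the $f_\kappa$. A single zone suffices when $p\le\min(k+1,5)$.
\end{Thm}

For $k\le4$, therefore, either one fitted concentration achieves domination, or no finite number of regularly fitted parameters does.

Now consider a density proportional to $g(|{\bf x}-\thetab|)$ on $\R^d$, $d\ge1$. The classical efficacies of signed-rank procedures and of $M$-estimators are again given by (\ref{eff}) and (\ref{Mest}), with $w(r)=r^{d-1}$ on $[0,\infty)$. Let $\G_p^\flat$ be the class of positive, locally absolutely continuous $g$ on $[0,\infty)$ with $\int gw=1$, $I(g)<\infty$ and $\int r^{2p-2}dG<\infty$. Monotonicity is not required. Let $\Gamma_{d/p}$ be the gamma distribution function with shape $d/p$, and put $K^{(p)}:=(\Gamma_{d/p}^{-1})^{(p-1)/p}$.

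\begin{Thm}\label{flat}
Let $d\ge1$, $p>1$ and $\psi(r)=r^{p-1}$. If $p\le d+2$, then
$$e(K^{(p)},g)\ge e_M(\psi,g)\qquad\text{for all }g\in\G_p^\flat,$$
with equality if and only if $g(r)\propto e^{-\kappa r^p/p}$ for some $\kappa>0$. If $p>d+2$, no nonzero score function in $L^2(0,1)$ satisfies this inequality for all $g\in\G^\flat_p$.
\end{Thm}

The case $p=2$ is the inequality of \citet{CS58} and \citet{HP02}. For symmetric densities on the real line, the exact range is $1<p\le3$.

\section{An application to the spherical mean}\label{sec:mean}

In this section $\psi=\sin$, so that $f_\kappa$ is the FVML density. Let $F_\kappa$ be the corresponding distribution function of the distance. The estimator in the questions of \citet{LSTV13} uses the scores $K_\kappa:=\sin\circ F_\kappa^{-1}$. Its concentration is fitted by maximum likelihood, that is, by $\int\cos dF_\kappa=\int\cos dG$.

\begin{Prop}\label{questions}
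Let $k\ge2$.
\begin{itemize}
\item[(i)] With these scores, the estimator (\ref{onestep}) is efficient at every FVML distribution.
\item[(ii)] Its efficiency relative to the spherical mean has infimum $0$ over $\G$.
\item[(iii)] No fitted-score procedure dominates the spherical mean, even in a neighbourhood of a single FVML density.
\end{itemize}
\end{Prop}

The obstruction in (iii) comes from the far hemisphere, where $\sin$ decreases. This suggests using ranks near the pole only. Let $k\ge3$ and
$$z^*:=\arccos\big(\sqrt{k-1}-\sqrt{k-2}\big),$$
which is about $65.5^\circ$ for $k=3$ and increases to $90^\circ$ with $k$. Put $W_\kappa:=F_\kappa/F_\kappa(z^*)$ on $[0,z^*]$. Let $r_{(1)}\le\dots\le r_{(n)}$ be the ordered distances, $n_0$ of which are at most $z^*$. Determine $\hat\kappa>0$ by $\int\sin^2dW_{\hat\kappa}=n_0^{-1}\sum_{j\le n_0}\sin^2r_{(j)}$, taking $\hat\kappa=1$ if there is no solution, and set
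\begin{equation}\label{hyb}
A_j:=\sin W_{\hat\kappa}^{-1}\Big(\frac j{n_0+1}\Big)\quad(j\le n_0),\qquad A_j:=\sin r_{(j)}\quad(j>n_0).
\end{equation}

\begin{Prop}\label{hybrid}
Let $k\ge3$. For every $g\in\G$, the estimator (\ref{onestep}) with the scores (\ref{hyb}) is asymptotically at least as efficient as the spherical mean. It is strictly more efficient unless $g$ is proportional to an FVML density on $[0,z^*]$.
\end{Prop}

In particular, the improvement is strict for every non-FVML $g\in\G$ that is real-analytic on $(0,\pi)$. No smoothing is involved. There is no conflict with Proposition~\ref{questions}(iii), because the scores outside the cap keep the observed distances and do not belong to a finite-dimensional family.

\appendix
\section{Proofs}

\subsection{Calibrations}

Let $Z\subset[0,\pi]$ be a closed interval in whose interior $\psi'>0$. For a $C^1$ function $\Phi(r,t)$ on the interior of $Z^2$ with partial derivative $\Phi_r\ge0$, define
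\begin{equation}\label{H}
H(r,t):=2\sqrt{\psi'(t)\Phi_r}-\psi'(r)+\Phi_t+m(t)\Phi+\{\psi(t)-\psi(r)\}m(r).
\end{equation}
We say that $Z$ is \emph{calibrated} if such a $\Phi$ exists with the following properties.
\begin{itemize}
\item[(C1)] $\Phi(t,t)=0$, and $\Phi(r,t)\to0$ when $r$ and $t$ tend to the same endpoint $z$ of $Z$ with $|r-z|/|t-z|$ bounded away from $0$ and $\infty$.
\item[(C2)] $H\ge0$.
\item[(C3)] $U(r,t):=\psi^2(r)-\psi^2(t)-2\psi(t)\Phi(r,t)>0$ for $r\ne t$.
\end{itemize}
These conditions involve neither $g$ nor $\kappa$.

\begin{Lem}\label{key}
Let $Z$ be calibrated, $g\in\G$ and $\kappa>0$. Let $f$ be the multiple of $e^{-\kappa\rho}$ with $\int_Zfw=\int_Zgw$, and let $\tau:Z\to Z$ be the increasing map that carries the measure $gw\,dr$ to $fw\,dr$. Then
$$\int_Z(\psi\circ\tau-\psi)\,\ell_g\,dG\ \ge\ \frac\kappa2\int_Z(\psi^2\circ\tau-\psi^2)\,dG,$$
and the inequality is strict unless $g=f$ on $Z$.
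\end{Lem}

\noindent{\bf Proof.} In the interior of $Z$, the map $\tau$ is $C^1$, $\tau'>0$ and $(fw)(\tau)\,\tau'=gw$. Put $v:=\psi\circ\tau-\psi$ and
$$B(r):=v(r)\,(gw)(r)+\Phi(r,\tau(r))\,(fw)(\tau(r)).$$
This function is locally absolutely continuous. Since $(gw)'=(m-\ell_g)gw$ and $(fw)'=(m-\kappa\psi)fw$, we have almost everywhere
$$v\ell_g+\frac{B'}{gw}=\psi'(\tau)\tau'+\frac{\Phi_r}{\tau'}-\psi'(r)+v\,m(r)+\Phi_t+m(\tau)\Phi-\kappa\psi(\tau)\Phi,$$
with $\Phi$ and its derivatives evaluated at $(r,\tau(r))$. The first two terms on the right add up to at least $2\sqrt{\psi'(\tau)\Phi_r}$. By (C2), therefore,
\begin{equation}\label{pointwise}
v\ell_g+\frac{B'}{gw}\ \ge\ -\kappa\psi(\tau)\Phi=\frac\kappa2\{\psi^2(\tau)-\psi^2(r)\}+\frac\kappa2\,U(r,\tau).
\end{equation}
Both $f$ and $g$ are bounded away from $0$ and $\infty$. Hence $|\tau(r)-z|/|r-z|$ is bounded away from $0$ and $\infty$ near each endpoint $z$, and $B\to0$ there by (C1). Integrating (\ref{pointwise}) against $dG$ over compact subintervals that exhaust $Z$ gives the inequality. If $g\ne f$, then $\tau(r)\ne r$ on an open set, and (C3) makes the inequality strict. \cqfd

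\begin{Lem}\label{sum}
Under the assumptions of Lemma~\ref{reg}, suppose that all zones are calibrated. Then the zonal procedure has ${\rm ARE}(g)\ge1$ for all $g\in\G$, with equality exactly at the $f_\kappa$.
\end{Lem}

\noindent{\bf Proof.} Let $\alpha=\alpha(g)$. On each zone, $\tau:=F_\alpha^{-1}\circ G$ is the map of Lemma~\ref{key}. Summing over the zones and using (\ref{fit}), we get
$$\langle K_\alpha,K_g\rangle-\langle\psi\circ G^{-1},K_g\rangle\ge\frac\kappa2\big(\|K_\alpha\|^2-\|\psi\circ G^{-1}\|^2\big)=0 .$$
The two score functions have the same norm and $\langle\psi\circ G^{-1},K_g\rangle>0$, so ${\rm ARE}(g)\ge1$. Equality forces $g$ to be a multiple of $e^{-\kappa\rho}$ on each zone, and then $g=f_\kappa$ by continuity. Conversely, $g=f_\kappa$ gives $F_{\alpha(g)}=G$. \cqfd

It remains to construct calibrations. If we write $\Phi=\psi(r)-\psi(t)+E(r,t)$, then
\begin{align}
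H&=\{\psi(t)-\psi(r)\}\{m(r)-m(t)\}-\Big(\sqrt{\psi'(t)}-\sqrt{\psi'(r)+E_r}\Big)^2\nonumber\\
&\qquad+E_r+E_t+m(t)E,\label{HE}\\
U&=\{\psi(r)-\psi(t)\}^2-2\psi(t)E.\nonumber
\end{align}
The first term of (\ref{HE}) is nonnegative because $m$ is nonincreasing. Condition (C3) holds whenever $E\le0$.

\begin{Lem}\label{CS}
Let $d\ge2$. If (\ref{simple}) holds in the interior of $Z$, then $Z$ is calibrated with $E=0$.
\end{Lem}

\noindent{\bf Proof.} As $-m'=(d-1)/\sin^2$, condition (\ref{simple}) says that $|(\sqrt{\psi'})'|\le\sqrt{-m'\psi'}$. The Cauchy--Schwarz inequality gives
$$\big(\sqrt{\psi'(t)}-\sqrt{\psi'(r)}\big)^2\le\int_r^t\psi'\int_r^t(-m'),$$
which is (C2). \cqfd

\noindent{\bf Proof of Proposition \ref{one}.} Combine Lemmas~\ref{sum} and \ref{CS}. \cqfd

\begin{Lem}\label{middle}
If $\psi'>0$ on a compact interval $J\subset(0,\pi)$, then there is $h>0$ such that every subinterval of $J$ of length at most $h$ is calibrated.
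\end{Lem}

\noindent{\bf Proof.} Choose $c,L>0$ with $\psi'\ge c$, $|\psi''|\le L$ and $|m|\le L$ on $J$. Put $\gamma:=L+(L+2)^2/c$ and $h:=\min(1/\gamma,c/2)$. On a subinterval with right endpoint $z$, take
$$E:=\gamma(t-z)(r-t)^2\le0 .$$
Then $|E|\le(r-t)^2$ and $|E_r|\le2|r-t|\le c$, so that $\Phi_r\ge0$. Moreover $E_r+E_t=\gamma(r-t)^2$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ in (\ref{HE}), we obtain $H\ge\{\gamma-L-(L+2)^2/c\}(r-t)^2=0$. \cqfd

At a pole, Lemma~\ref{CS} cannot reach exponents above $2\sqrt{d-1}$, whereas the critical exponent is $d$. To close the gap, we first solve the homogeneous problem $\psi(r)=r^q$, $m(r)=(d-1)/r$. For $\Phi=t^q\phi(x)$ with $x:=r/t$, formula (\ref{H}) becomes $H=t^{q-1}h_d(x)$, where
$$h_d(x):=2\sqrt{q\phi'(x)}-x\phi'(x)+(q+d-1)\{\phi(x)-x^{q-1}\}+\frac{d-1}x .$$
We choose
\begin{equation}\label{phi}
\phi(x):=q\,\frac{x^s-1}s,\qquad s:=\begin{cases}q-1,&0<q<1,\\1,&1\le q\le2,\\2q-3,&q>2.\end{cases}
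\end{equation}

\begin{Lem}\label{homog}
Let $d\ge1$ and $0<q\le d+1$. Then $h_d\ge0$ on $(0,\infty)$, and $2\phi(x)<x^{2q}-1$ for $x\ne1$. If $q>2$, then $h_d(x)>0$ for $x\ne1$.
\end{Lem}

\noindent{\bf Proof.} For $x\ne1$, the quantity $(x^s-1)/s=\int_1^xy^{s-1}dy$ is strictly increasing in $s$. Since $s<2q$, the bound on $\phi$ follows.

The function $h_d$ is affine in the real parameter $d$, with slope $j(x):=\phi(x)-x^{q-1}+1/x$. It is thus enough to show that $j\ge0$ and to treat $d=\max(1,q-1)$.

If $q<1$, then
$$j=\frac{(1-q)x^{-1}+q-x^{q-1}}{1-q},\qquad h_1=\frac q{1-q}\big\{2(1-q)x^{q/2-1}+q-(2-q)x^{q-1}\big\}.$$
Both are nonnegative by the weighted arithmetic--geometric mean inequality.

If $1\le q\le2$, concavity gives $x^{q-1}\le1+(q-1)(x-1)$. Hence $j\ge x-2+1/x\ge0$ and $h_1=q\{1+(q-1)(x-1)-x^{q-1}\}\ge0$.

Let $q>2$. We have $j(1)=0$, and
$$x^2j'(x)=(q-1)(x^{2q-2}-x^q)+(x^{2q-2}-1)$$
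has the sign of $x-1$. So $j\ge0$. Next,
\begin{align*}
h_{q-1}(x)&=\frac{q-2}x-\frac{2q(q-1)}{2q-3}+2qx^{q-2}-2(q-1)x^{q-1}+\frac{q\,x^{2q-3}}{2q-3},\\
x^2h_{q-1}'(x)&=-(q-2)+2q(q-2)x^{q-1}-2(q-1)^2x^q+qx^{2q-2},\\
\{x^2h_{q-1}'(x)\}'&=2q(q-1)x^{q-2}\big\{x^{q-1}-1-(q-1)(x-1)\big\}.
\end{align*}
The first two expressions vanish at $x=1$. The third is positive for $x\ne1$ by strict convexity. Thus $h_{q-1}'$ has the sign of $x-1$, and $h_{q-1}(x)>0$ for $x\ne1$. \cqfd

At the critical value $q=d+1$, with $d\ge2$, the function $h_d$ vanishes to fourth order at $x=1$. It then cannot absorb the errors caused by curvature and by the lower-order terms of $\psi$. The next proof adds a correction for this purpose, in the spirit of the improved Hardy inequality of \citet{BV97}.

\begin{Lem}\label{poles}
Let $d\ge2$, and let Assumptions B and C and condition (\ref{crit}) hold. Then $[0,\delta]$ and $[\pi-\delta,\pi]$ are calibrated for all small $\delta>0$.
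\end{Lem}

\noindent{\bf Proof.} We first calibrate $[0,\delta]$ with some $E\ge0$. As $r\to0$, we have $|\psi''(r)|\sin r/\psi'(r)\to|a|$. If $a<2$, then $|a|<2\sqrt{d-1}$, and Lemma~\ref{CS} applies for small $\delta$.

Suppose that $2\le a\le d$, so that $q:=a+1\in[3,d+1]$. Conditions (C1)--(C3) are preserved when $\psi$ and $\Phi$ are multiplied by the same positive constant. We may therefore assume that $\psi'(r)=r^{q-1}\eta(r)$, with $\eta$ smooth near $0$ and $\eta(0)=q$. Fix a smooth $\chi\ge0$, supported in $(1/2,2)$ and equal to $(x-1)^2$ near $1$. For $\gamma>0$, put
$$\Phi:=\Phi^0+\gamma t^{q+1}\chi(r/t),\qquad\Phi^0(r,t):=\int_t^r\psi'(y)(y/t)^{q-3}dy .$$
Since $q\ge3$, we have $\Phi^0\ge\psi(r)-\psi(t)$, and so $E\ge0$. Condition (C1) is clear. With $x=r/t$, the derivative $\Phi_r=\psi'(r)x^{q-3}+\gamma t^q\chi'(x)$ is positive once $\delta$ is small in terms of $\gamma$. Below, $c$ and $C$ are positive constants that do not depend on $\gamma$ or on small $\delta$. We shall choose a number $x_0$ first, then $\gamma$, and $\delta$ last.

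\emph{Step 1: (C2) for extreme $x$.} Outside $1/2<x<2$ we have $\Phi=\Phi^0$ and $\Phi_t=-\psi'(t)-(q-3)\Phi^0/t$. Dropping the square root in (\ref{H}) gives
$$H\ge-\psi'(r)-\psi'(t)+\{tm(t)-q+3\}\frac{\Phi^0}t+\{\psi(t)-\psi(r)\}m(r).$$
The factor $tm(t)-q+3$ tends to $d+2-q\ge1$ as $t\to0$. For $x\le1/2$, we have $|\Phi^0|\le\psi(t)$, $\psi(t)-\psi(r)\ge ct^q$ and $m(r)\ge c/r$. Hence $H\ge t^{q-1}(c/x-C)$. For $x\ge2$, we have $\Phi^0\ge\psi(r)-\psi(t)\ge cr^q$, and the other terms are $O(r^{q-1})$. Hence $H\ge r^{q-1}(cx-C)$. So there is $x_0\in(0,1/2)$, independent of $\gamma$, such that $H\ge0$ for $x\notin[x_0,1/x_0]$.

\emph{Step 2: (C2) for $x\in[x_0,1/x_0]$.} Since $\Phi^0(tx,t)=t^q\int_1^xy^{2q-4}\eta(ty)\,dy$, the function $t^{1-q}H(tx,t)$ extends smoothly to $t=0$, where it equals $h_d(x)$. Near the diagonal,
$$E=\tfrac12\epsilon(t)(r-t)^2+O(|r-t|^3),\qquad\epsilon(t):=(q-3)\frac{\psi'(t)}t+2\gamma t^{q-1}.$$
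As $E$ is smooth, (\ref{HE}) gives, for fixed $t>0$, $H=P(t)(r-t)^2+O(|r-t|^3)$ with
$$P:=-m'\psi'-\frac{(\psi''+\epsilon)^2}{4\psi'}+\frac{\epsilon'+m\epsilon}2 .$$
Consequently $t^{1-q}H(tx,t)=(x-1)^2\Theta(x,t)$, where $\Theta$ is smooth up to $t=0$ and $\Theta(1,t)=t^{3-q}P(t)$. We have $t\psi''/\psi'\to q-1$ and $tm\to d-1$. The terms of $\Theta(1,t)$ that contain $\gamma$ therefore add up to
$$\gamma t\{-(2q-4)+(q-1)+(d-1)\}+O_\gamma(t^2)=\gamma(d+2-q)\,t+O_\gamma(t^2).$$
Since $d+2-q\ge1$, we can fix $\gamma$ so large that $\Theta_t(1,0)>0$. For $(x,t)$ near $(1,0)$ we then have $\Theta(x,t)\ge\Theta(x,0)\ge0$, by Lemma~\ref{homog}. On the remaining compact range of $x$, the same lemma gives $\Theta(x,0)>0$, and so $\Theta(x,t)>0$ for small $t$.

\emph{Step 3: (C3).} The function $\zeta(y):=\psi(y)/y^{q-3}$ satisfies $\zeta'(y)\ge cy^2$ near $0$, and
$$U(r,t)=2\int_t^r\psi'(y)y^{q-3}\{\zeta(y)-\zeta(t)\}\,dy-2\gamma\psi(t)t^{q+1}\chi(x).$$
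The first term is positive for $r\ne t$, and is at least $ct^{2q}(x-1)^2$ for $1/2\le x\le2$. The subtracted term vanishes outside that range and is at most $C\gamma t^{2q+1}(x-1)^2$ inside it. So (C3) holds for small $\delta$.

\emph{Step 4: the antipode.} Apply the above to $\bar\psi(r):=\psi(\pi)-\psi(\pi-r)$, whose exponent at $0$ is $b$. This gives a function $\bar\Phi$ with $\bar E\ge0$. Put $\Phi(r,t):=-\bar\Phi(\pi-r,\pi-t)$. Then $\Phi_r\ge0$ and (C1) holds. As $m(\pi-r)=-m(r)$, we have $H(r,t)=\bar H(\pi-r,\pi-t)\ge0$. Finally, $E(r,t)=-\bar E(\pi-r,\pi-t)\le0$, which gives (C3). \cqfd

\subsection{The obstruction}

\noindent{\bf Proof of Proposition \ref{nec}.} Fix $\kappa$, and write $f:=f_\kappa$, $\tilde f:=fw$ and $F(r):=\int_0^r\tilde f$. We identify $L^2(0,1)$ with $L^2(\tilde f\,dr)$ through $u=F(r)$.

\emph{Step 1: second-order expansion.} Let $y\in C_c^\infty(0,\pi)$ and $T_\varepsilon(r):=r+\varepsilon y(r)$. Let $g_\varepsilon w$ be the density of the image of $\tilde f\,dr$ under $T_\varepsilon$. For small $\varepsilon$, the function $g_\varepsilon$ agrees with $f$ outside a fixed compact subset of $(0,\pi)$ and is smooth in $(\varepsilon,r)$ on $(0,\pi)$. Since $f'<0$ on that subset, $g_\varepsilon\in\G$. Also $\|g_\varepsilon-f\|_\infty=O(\varepsilon)$.

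From $(g_\varepsilon w)(T_\varepsilon)T_\varepsilon'=\tilde f$ we get $\partial_\varepsilon\log g_\varepsilon|_{\varepsilon=0}=-(\tilde fy)'/\tilde f$. Thus, uniformly,
$$\ell_{g_\varepsilon}=\kappa\psi+\varepsilon Ly+O(\varepsilon^2),\qquad Ly:=\{(\tilde fy)'/\tilde f\}' .$$
Under our identification, $K_{g_\varepsilon}=\ell_{g_\varepsilon}\circ T_\varepsilon$ and $\psi\circ G_\varepsilon^{-1}=\psi\circ T_\varepsilon$. Hence
\begin{equation}\label{two}
K_{g_\varepsilon}=\kappa\,\psi\circ G_\varepsilon^{-1}+\varepsilon Ly+O(\varepsilon^2)=\kappa\psi+\varepsilon(Ly+\kappa\psi'y)+O(\varepsilon^2).
\end{equation}
The first expansion and (\ref{eff}) give
$$I(g_\varepsilon)-e_M(\psi,g_\varepsilon)\le\varepsilon^2\|Ly\|^2+o(\varepsilon^2).$$

Let $\mathcal E$ be the span of $\psi$, of $K_{\alpha(f)}$ and of the $N$ partial derivatives of $K_\alpha$ at $\alpha(f)$. This space does not depend on $y$. Since $\alpha(g_\varepsilon)-\alpha(f)=O(\varepsilon)$, the function $K_{\alpha(g_\varepsilon)}$ lies within $o(\varepsilon)$ of $\mathcal E$. So does the projection of $K_{g_\varepsilon}$ on $\R K_{\alpha(g_\varepsilon)}$, because its coefficient stays bounded. Suppose that
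\begin{equation}\label{orth}
Ly+\kappa\psi'y\perp\mathcal E .
\end{equation}
The second expansion in (\ref{two}) then gives
$$I(g_\varepsilon)-e(K_{\alpha(g_\varepsilon)},g_\varepsilon)\ge\varepsilon^2\|Ly+\kappa\psi'y\|^2+o(\varepsilon^2).$$
Subtracting, and dropping the term $\varepsilon^2\kappa^2\|\psi'y\|^2$, we find
\begin{equation}\label{gap}
e_M(\psi,g_\varepsilon)-e(K_{\alpha(g_\varepsilon)},g_\varepsilon)\ge-2\kappa\varepsilon^2Q+o(\varepsilon^2),\qquad Q:=-\langle Ly,\psi'y\rangle .
\end{equation}
Put $V:=(\tilde fy)\circ F^{-1}$, which ranges over $C_c^\infty(0,1)$, and $\lambda:=\psi'\circ F^{-1}$. Integration by parts shows that
$$Q=Q(V)=\int_0^1V'\,(\lambda V)'\,du .$$
It suffices to find $N+3$ functions $V$ with disjoint supports and $Q(V)<0$. Indeed, $Q$ is then negative definite on their span. Since (\ref{orth}) imposes at most $N+2$ linear conditions, some nonzero element of the span satisfies it, and (\ref{gap}) gives ${\rm ARE}(g_\varepsilon)<1$ for small $\varepsilon\ne0$.

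\emph{Step 2: $\psi'$ takes a negative value.} Suppose that $\lambda(u_0)<0$, and take $V(u)=\chi((u-u_0)/h)$ for a nonzero $\chi\in C_c^\infty(\R)$. Then $Q(V)=h^{-1}\lambda(u_0)\int\chi'^2+O(1)$, which is negative for small $h$. Distinct points $u_0$ give as many disjoint supports as we need.

\emph{Step 3: $\psi'\ge0$.} We claim that there are $u_0\in[0,1]$, $\beta>1$ and a one-sided punctured neighbourhood of $u_0$ on which
\begin{equation}\label{decay}
0<\lambda(u)\le C|u-u_0|^\beta .
\end{equation}
If $\psi'$ has a zero in $(0,\pi)$, the nonempty open set $\{\lambda>0\}$ has a component with an endpoint $u_0\in(0,1)$. As $\lambda$ is smooth and nonnegative, (\ref{decay}) holds with $\beta=2$. Otherwise $\lambda>0$ everywhere. Since $|F(r)-F(z)|$ is of exact order $|r-z|^d$ at a pole $z$, (\ref{decay}) holds with $u_0=F(z)$ and $\beta=\nu/d$.

For $V$ supported in this neighbourhood, put $W:=\sqrt\lambda\,V$. Then
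$$Q=\int\Big\{W'^2-\Big(\frac{\lambda'}{2\lambda}\Big)^2W^2\Big\}du .$$
We test this form as in the classical proof that the constant in Hardy's inequality is optimal. Write $|u-u_0|=e^{-\xi}$, $W=e^{-\xi/2}Y(\xi)$ and $\mu:=-\partial_\xi\log\lambda$. Then
$$Q=\int\big\{Y'^2+\tfrac14(1-\mu^2)Y^2\big\}d\xi .$$
Fix a large $\xi_0$. Let $Y$ be smooth, equal to $1$ on $[\xi_0,\xi_0+T]$ and supported in $[\xi_0-1,\xi_0+T+1]$, with end pieces of fixed shape. By (\ref{decay}), $\int_{\xi_0}^{\xi_0+T}\mu\ge\beta T-O(1)$ as $T\to\infty$. The Cauchy--Schwarz inequality then gives $\int_{\xi_0}^{\xi_0+T}\mu^2\ge\beta^2T-O(1)$. Hence
$$Q\le\tfrac14(1-\beta^2)T+O(1),$$
which is negative for large $T$. As $\xi_0$ can be taken arbitrarily large, we obtain infinitely many such functions with disjoint supports. \cqfd

\subsection{Proofs of the theorems}

\noindent{\bf Proof of Theorem \ref{main}.} Necessity follows from Proposition~\ref{nec}. Under (\ref{crit}), take the two polar zones of Lemma~\ref{poles}, and divide $[\delta,\pi-\delta]$ into finitely many calibrated zones by Lemma~\ref{middle}. Lemma~\ref{sum} completes the proof. \cqfd

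\noindent{\bf Proof of Theorem \ref{Lp}.} Here $a=p-2$ and $b=0$. If $p>k+1$, Proposition~\ref{nec} applies. If $p\le k+1$ and $k\ge3$, Theorem~\ref{main} applies. It remains to calibrate $[0,\pi]$ when $q:=p-1\le\min(d+1,4)$, which also covers $k=2$.

Take $\Phi=t^q\phi(x)$ with $\phi$ as in (\ref{phi}). Condition (C1) is clear, and (C3) is part of Lemma~\ref{homog}. We have $\cot r=1/r-rD(r)$, where $D(r):=\sum_{j\ge1}2/(j^2\pi^2-r^2)$ is positive and increasing on $(0,\pi)$. Therefore
\begin{align*}
H&=t^{q-1}h_d(x)+(d-1)t^{q+1}\{x(x^q-1)D(r)-\phi(x)D(t)\}\\
&\ge(d-1)t^{q+1}D(t)\{x^{q+1}-x-\phi(x)\}.
\end{align*}
For $q\le4$ we have $s\le q+1$. Hence $\phi(x)\le q(x^{q+1}-1)/(q+1)\le x^{q+1}-x$, the last step being the arithmetic--geometric mean inequality. This proves (C2), and Lemma~\ref{sum} applies. \cqfd

\noindent{\bf Proof of Theorem \ref{flat}.} Let $q:=p-1\le d+1$. Choose $\kappa$ so that $f\propto e^{-\kappa r^p/p}$, with distribution function $F$, satisfies $\int r^{2q}dF=\int r^{2q}dG$. Then $\psi\circ F^{-1}$ is a positive multiple of $K^{(p)}$. Put $\tau:=F^{-1}\circ G$ and $\Phi:=t^q\phi(r/t)$. By Lemma~\ref{homog}, inequality (\ref{pointwise}) holds on $(0,\infty)$, with $U>0$ off the diagonal. As before, $B(0+)=0$.

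We next bound $B$ at infinity. Since $\liminf_{r\to\infty}g(r)=0$, we have $g(r)\le\int_r^\infty|g'|$. The functions $w$ and $\tau$ are nondecreasing, so
\begin{equation}\label{tail}
\{\tau^q(r)+r^q\}(gw)(r)\le\int_r^\infty\{\tau^q(y)+y^q\}\,|\ell_g(y)|\,dG(y)\to0,
\end{equation}
the integral being finite by the Cauchy--Schwarz inequality. Thus the first term of $B$ tends to $0$. By (C3), the second is at most $r^{2q}(fw)(\tau)/(2\tau^q)$. This has lower limit $0$, because $\int\{\tau^{-1}(t)\}^{2q}(fw)(t)\,dt=\int r^{2q}dG<\infty$. Hence $\liminf_{r\to\infty}B(r)\le0$, and integration of (\ref{pointwise}) yields
$$\int\tau^q\ell_g\,dG\ge\int r^q\ell_g\,dG+\frac\kappa2\int U(r,\tau)\,dG .$$
By (\ref{tail}), $\int r^q\ell_g\,dG=(q+d-1)\int r^{q-1}dG>0$. The two score functions have equal norms, so the inequality and its equality case follow.

For $p>d+2$, Steps 1 and 3 of the proof of Proposition~\ref{nec} apply on $(0,\infty)$ with $N=0$, $u_0=0$ and $\beta=(p-2)/d$. The perturbations have compact support, and so they stay in $\G_p^\flat$. \cqfd

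\subsection{Asymptotic distributions}

\noindent{\bf Proof of (\ref{Mest}).} Put $\Lambda(\varthetab):=\E_{\thetab,g}\,\rho(r(\varthetab))$. Using the reflection that exchanges $\thetab$ and $\varthetab$, we see that $\Lambda(\varthetab)-\Lambda(\thetab)$ is a positive multiple of the integral over the sphere of
$$\{\rho(r(\varthetab))-\rho(r(\thetab))\}\{g(r(\thetab))-g(r(\varthetab))\}.$$
This is positive for $\varthetab\ne\thetab$, and consistency follows by compactness. The loss is Lipschitz in $\varthetab$, with gradient $-\psi(r(\varthetab))\Sb(\varthetab)$ almost surely. Along a geodesic $\thetab_t$ through $\thetab$ with unit initial velocity $\eb$, rotation invariance and differentiability in quadratic mean give
$$\partial_t\Lambda(\thetab_t)=-\E_{\thetab_{-t},g}\{\psi(r(\thetab))\,\eb^\top\Sb(\thetab)\}=t\,d^{-1}\langle\psi\circ G^{-1},K_g\rangle+o(t).$$
So $\Lambda$ has a nonsingular second-order expansion at $\thetab$. These are the hypotheses of Theorem 5.23 of \citet{vdV98}, whose sandwich formula, applied in a chart, gives (\ref{Mest}). \cqfd

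\noindent{\bf Proof of Proposition \ref{asy}.} Let $\thetab_n=\thetab+O(n^{-1/2})$ be deterministic. Under ${\rm P}_{\thetab_n,g}$, the signs at $\thetab_n$ are i.i.d.\ centred unit vectors, independent of the distances. Given the distances, the expectation of $|\hat\Deltab(\thetab_n)-\Deltab_K(\thetab_n)|^2$ is therefore
$$n^{-1}\sum_j\{A_j(\thetab_n)-K(j/(n+1))\}^2 .$$
The law of this variable does not depend on the location, so it is $o_{\rm P}(1)$ by Assumption D. By contiguity, $\hat\Deltab(\thetab_n)-\Deltab_K(\thetab_n)=o_{\rm P}(1)$ under ${\rm P}_{\thetab,g}$ as well.

Hence $\hat\Deltab(\thetab_n)$ has the expansion in (\ref{lin}). A union bound over the boundedly many possible values of $\tilde\thetab$ extends it to $\tilde\thetab$ and to $[\tilde\thetab+n^{-1/2}\eb]$. It follows that $\hat J\to\langle K,K_g\rangle$ in probability, and that
$$n^{1/2}(\hat\thetab_R-\thetab)=d\,\langle K,K_g\rangle^{-1}\Deltab_K(\thetab)+o_{\rm P}(1).$$
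Here we used that both $\thetab^\top(\tilde\thetab-\thetab)$ and the effect of the normalization are $O_{\rm P}(1/n)$. \cqfd

\noindent{\bf Proof of Lemma \ref{reg}.} Fix $u_j=G(z_j)$. The derivative of $\|K_\alpha\|^2$ in $\kappa$ is minus a positive combination of the covariances of $\psi^2$ and $\rho$ within the zones. It is negative, as both functions are strictly increasing. At $\kappa=0$ we have $\|K_\alpha\|^2>\int\psi^2dG$, by Chebyshev's integral inequality in each zone, since $g$ is strictly decreasing. As $\kappa\to\infty$, $\|K_\alpha\|^2$ tends to $\sum_j(u_j-u_{j-1})\psi^2(z_{j-1})<\int\psi^2dG$. So (\ref{fit}) has a unique solution.

By the implicit function theorem, this solution is a smooth function of the $G(z_j)$ and $\int\psi^2dG$, defined on an open set. Thus $\alpha(g)$ is locally Lipschitz, and $\hat\alpha\to\alpha(g)$ in probability.

For $u\in(0,1)$ different from the $u_j$, and $t=F_\alpha^{-1}(u)$,
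$$\nabla_\alpha K_\alpha(u)=-\psi'(t)\,\nabla_\alpha F_\alpha(t)/F_\alpha'(t).$$
Put $t_*:=\min(t,\pi-t)$. Locally uniformly in $\alpha$, we have $|\nabla_\alpha F_\alpha(t)|\le Ct_*^d$ and $F_\alpha'(t)\ge ct_*^{d-1}$. The gradient is therefore at most $C|\psi'(t)|t_*$ in norm, which is bounded because $a,b>-1$. As $K_\alpha(u)$ is continuous in $\alpha$, it is locally Lipschitz in $\alpha$, uniformly in $u$. This gives the convergence in Assumption D and, by dominated convergence, differentiability in $L^2$. Finally, $\langle K_\alpha,K_g\rangle>0$ because $K_\alpha>0$ on $(0,1)$. \cqfd

\subsection{The spherical mean}

\noindent{\bf Proof of Proposition \ref{questions}.} For $g\in\G$ we have $0<\int\cos dG<1$. The likelihood equation thus has a unique solution $\kappa(g)>0$, which is a smooth function of this moment. The last paragraph of the preceding proof does not use the sign of $\psi'$, and it shows that $\kappa\mapsto K_\kappa$ is continuous in supremum norm. So Assumption D holds with $K=K_{\kappa(g)}$. For $g=f_\kappa$ we have $K_g=\kappa K_\kappa$, which proves (i).

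For (ii), fix $z\in(0,\pi)$. Take $g_j\in\G$ that converge to a constant $C>0$ at every point of $[0,z)$ and to $0$ at every point of $(z,\pi]$. The measures $-dg_j$ converge weakly to $C\delta_z$. The $G_j$ converge uniformly to a continuous distribution function equal to $1$ at $z$, and $\kappa(g_j)$ converges to some $\kappa\in(0,\infty)$. Since $K_\kappa(1)=\sin\pi=0$,
$$\langle K_{\kappa(g_j)},K_{g_j}\rangle=\int K_{\kappa(g_j)}(G_j)\,w\,(-dg_j)\to0,$$
while $\|K_{\kappa(g_j)}\|\to\|K_\kappa\|>0$. On the other hand, $\langle\sin\circ\,G_j^{-1},K_{g_j}\rangle\to Cw(z)\sin z>0$. Hence ${\rm ARE}(g_j)\to0$.

Part (iii) is Proposition~\ref{nec} for $\psi=\sin$. \cqfd

\noindent{\bf Proof of Proposition \ref{hybrid}.} For $\psi=\sin$, condition (\ref{simple}) reads $\sin^2r\le2\sqrt{k-2}\cos r$, which holds on $(0,z^*)$. So $[0,z^*]$ is calibrated, by Lemma~\ref{CS}.

As in the proof of Lemma~\ref{reg}, there is a unique $\kappa>0$ with $G(z^*)\int\sin^2dW_\kappa=\int_0^{z^*}\sin^2dG$, and $\hat\kappa\to\kappa$ in probability. Moreover $n_0/n\to G(z^*)$, and the sample quantiles converge uniformly to $G^{-1}$. Assumption D therefore holds with the continuous function
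$$K(u):=\begin{cases}\sin W_\kappa^{-1}(u/G(z^*)),&u\le G(z^*),\\ \sin G^{-1}(u),&u>G(z^*).\end{cases}$$
By the choice of $\kappa$, $\|K\|=\|\sin\circ\,G^{-1}\|$. Lemma~\ref{key} on $[0,z^*]$ then gives $\langle K,K_g\rangle\ge\langle\sin\circ\,G^{-1},K_g\rangle>0$. The first inequality is strict unless $g$ is proportional to $f_\kappa$ on $[0,z^*]$. Proposition~\ref{asy} and (\ref{Mest}) complete the proof. \cqfd

\end{document}
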